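# Certifying the Lasso Support under Covariate Shift: A Logarithmic Loss and a Nearly Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse model that is refitted under covariate shift may select different features. Hanada et al. (2026) gave a rule that safely discards features when each sample weight can move by at most $\delta$. We ask how close any efficient rule can come to the *stability radius*, the amount of shift below which the signed support of the lasso cannot change. The answer depends on a normalized margin $m$, the slack of the unweighted solution in its optimality conditions. The existing rule can underestimate the radius by a factor of order $m^{-2}$. For weights in a box, we give a semidefinite test that loses only a factor $O(\log(1/m))$, whatever the size and conditioning of the data. We then prove that, for every small fixed lower bound $m$ on the margin, losing less than $c\log(1/m)/\log\log(1/m)$ is NP-hard, where $c>0$ is an absolute constant. The hardness holds with or without normalization of the weights.

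## 1. Introduction

The sensors of a device are chosen once, but its users may refit their models many times and in different environments. A developer therefore wants to know that a sensor left out today will not be selected later. Hanada et al. (2026) formalized this as *distributionally robust feature selection* (DRFS). An environment is a reweighting of the training sample, and a feature may be discarded if no admissible reweighting selects it. Their method, safe-DRFS, never discards a needed feature. Their analysis leaves open how conservative it is, and how conservative an efficient method has to be.

In this work, we measure conservatism by the amount of shift that can be certified. Below some radius $\delta^*$, every user selects the developer's features with the same signs, and all other sensors can be removed. A safe rule proves this for a possibly smaller radius $\hat\delta$. We study the ratio $\delta^*/\hat\delta$ for the squared loss.

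Bounding the movement of the solution in Euclidean norm gives a ratio that is polynomial in the inverse margin. We show that the best efficiently achievable ratio is exponentially smaller, but still unbounded. Unless P = NP, its order lies between

$$\frac{\log(1/m)}{\log\log(1/m)}\qquad\text{and}\qquad\log(1/m).$$

### Related Works

**Safe screening.** Safe rules originate with El Ghaoui et al. (2012), and the duality-gap rules with Fercoq et al. (2015). Hanada et al. (2024, 2026) extended the latter to uncertain weights. These two papers are the closest to ours. They prove safety, but give no approximation ratio or lower bound.

**Sensitivity of least squares.** Bounded reweighting goes back at least to Leamer (1984). Broderick et al. (2020) study sample deletion, for which Moitra and Rohatgi (2022) give low-dimensional algorithms and hardness of exact computation. Rubinstein and Hopkins (2024) give efficient certificates that are nearly tight under distributional assumptions. Our guarantee needs no such assumptions.

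**Structured singular values.** Each of our stability conditions reaches its boundary when a certain matrix becomes singular under a real diagonal perturbation. For general matrices, the size of the smallest such perturbation can be approximated within $O(n)$ (Rump, 1999). Related radii are hard to approximate within some constant (Coxson and DeMarco, 1994), and within any factor if parameters may be repeated (Fu, 1997). Those reductions do not concern sample weights, which enter once each.

Our relaxation is of the same kind as Doyle's (1982) scaling bound, whose gap is unbounded in general (Treil). Semidefinite approximation was used for uniform entrywise perturbations by Hartman and Hladík (2016), and we use Grothendieck's inequality in the manner of Alon and Naor (2006). The new part of the upper bound is a rounding argument whose loss does not depend on the dimension.

**Hardness of approximation.** We reduce from a theorem of Chan (2016). The idea of creating one object per accepting pattern, and of keeping such patterns few, comes from Feige et al. (1996) and Bellare et al. (1998).

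### Main Contributions

First, we give a polynomial-time safe test that certifies the stability radius within $O(\log(1/m))$ (Theorem 3.2). Second, we show that no polynomial-time rule improves on this by more than $O(\log\log(1/m))$ unless P = NP, even when only one feature is in question (Theorem 3.3). Finally, we give examples on which safe-DRFS loses $\Omega(m^{-2})$ and on which the analysis of our test is tight.

## 2. Problem Setup

We use the two-phase model of Hanada et al. (2026) with the squared loss. Unmarked norms are Euclidean or operator norms. In statements about running time, inputs are rational.

**Development phase.** The data are a matrix $X\in\mathbb R^{n\times d}$ with columns $X_j$, a response $y\in\mathbb R^n$, and $\lambda>0$. For positive weights $w$, consider

$$\min_{b,\,b_0}\ \sum_{i\in[n]}w_i\bigl(y_i-(Xb)_i-b_0\bigr)^2+\lambda\|b\|_1. \tag{1}$$

The developer solves (1) at $w=\mathbf 1$. Let $(b^*,b_0^*)$ be the solution, $S$ its support, and $r$ its residual.

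We call the dataset *regular* if $r\neq0$, the matrix $A=[\mathbf 1,X_S]$ has full column rank, and $|2X_j^\top r|<\lambda$ for all $j\notin S$. We assume regularity throughout. Write $P=A(A^\top A)^{-1}A^\top$.

**Deployment phase.** A user solves (1) with weights from one of the sets

$$\mathcal B_\delta=[1-\delta,1+\delta]^n,\qquad \mathcal W_\delta=\Bigl\{w\in\mathcal B_\delta:\sum_iw_i=n\Bigr\}.$$

Hanada et al. use $\mathcal W_\delta$. Any rule that is safe for $\mathcal B_\delta$ is safe for $\mathcal W_\delta$.

Conversely, let $\delta<1/3$ and let $w\in\mathcal B_\delta$ have mean $\bar w$. Then $w/\bar w\in\mathcal W_{3\delta}$, and the parameters $(w,\lambda)$ and $(w/\bar w,\lambda/\bar w)$ give the same solutions. Up to constants, the box is therefore the normalized model with a relative uncertainty $\delta$ in $\lambda$.

**Stability radius.** Define

$$\delta^*=\sup\bigl\{\delta\in(0,1):\ \text{for all }w\in\mathcal B_\delta\text{, every solution of (1) has }\operatorname{sign}b=\operatorname{sign}b^*\bigr\}.$$

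For $\delta<\delta^*$, the set of features needed by some user is exactly $S$.

## 3. Proposed Method and Lower Bound

We first reduce stability to at most $2d$ scalar inequalities. We then relax each one to a semidefinite program, and finally show that little more can be gained.

### 3.1 Sparseness Conditions

Put $W=\operatorname{diag}(w)$ and $\Delta=W-I$. For $\|\Delta\|<1$, define

$$f_z(\Delta)=z^\top\Delta(I+P\Delta)^{-1}r.$$

Let $\mathcal Z$ consist of the following pairs $(z,g)$, omitting those with $z=0$.

- For $j\in S$, take $g=|b_j^*|$, and let $z$ be $-\operatorname{sign}(b_j^*)$ times the column of $A(A^\top A)^{-1}$ that belongs to $j$.
- For $j\notin S$ and each sign, take $z=\pm2(I-P)X_j$ and $g=\lambda\mp2X_j^\top r$.

**Lemma 3.1.** *If $f_z(\Delta)<g$ for all $(z,g)\in\mathcal Z$, then (1) has a unique solution, and it has the signs of $b^*$. If $f_z(\Delta)>g$ for some pair, then no solution has these signs.*

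The proof, a standard use of the optimality conditions, is in Appendix A.2. We define the *margin* $m$ and an associated integer $N$ by

$$m=\min\Bigl\{\frac12,\ \min_{(z,g)\in\mathcal Z}\frac{g}{\|z\|\,\|r\|}\Bigr\},\qquad N=\lceil2\log_2(1/m)\rceil .$$

For $\|\Delta\|\le\delta$ we have

$$|f_z(\Delta)|\le\frac{\delta}{1-\delta}\|z\|\,\|r\|. \tag{2}$$

Hence $\delta^*\ge m/(1+m)$, an estimate that can lose a factor of order $1/m$.

### 3.2 A Semidefinite Test

Fix a unit vector $u\in\mathbb R^{n+1}$. For $0<\eta\le1/2$, maximize over vectors $v_i,q_i\in\mathbb R^{n+1}$:

$$\Psi_\eta(z)=\max\Bigl\{\sum_i|r_i|\,\|v_i\|\ :\ v_i=z_iu-\sum_kP_{ik}q_k,\quad\|q_i\|^2\le\eta^2\|v_i\|^2\quad(i\in[n])\Bigr\}. \tag{3}$$

In the Gram matrix of $u,q_1,\dots,q_n$, the constraints are linear and the objective is concave.

The test *passes at $\eta$* if $\eta\Psi_\eta(z)<g$ for all $(z,g)\in\mathcal Z$. It then discards every feature outside $S$. Let $\hat\delta$ be the supremum of the values $\eta\le1/2$ at which it passes.

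**Theorem 3.2.** *For every regular dataset,*

$$\hat\delta\le\delta^*\le4000\,N\,\hat\delta .$$

*A number $\tilde\delta$ with $\tilde\delta\le\delta^*\le16000\,N\tilde\delta$ can be computed in polynomial time.*

The proof is in Appendices A.3 and A.4. Its difficulty is that $f_z$ is a power series whose terms can cancel, and whose dominant term can have high degree. We therefore round the vectors to real weights one group of samples at a time. Within a group, the ratio of sensitivity to residual is nearly constant, which makes the interactions inside the group small. Only $N$ dyadic ranges of this ratio matter, so some group carries an $\Omega(1/N)$ share of the objective. Enlarging the radius by $O(N)$ repays this loss at every step. Since the groups are disjoint, the enlargements do not accumulate.

### 3.3 A Lower Bound for All Efficient Rules

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. For every sufficiently small $\mu>0$, there is a rational*

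$$\delta_0\le C\,\frac{\log\log(1/\mu)}{\log(1/\mu)}$$

*such that, given a regular dataset with $m\ge\mu$ and $S=[d-1]$, it is NP-hard to distinguish two cases:*

- ***Needed.*** *For some $w\in\mathcal W_{\delta_0}$, every solution of (1) has $b_d\ne0$.*
- ***Stable.*** *For every $w\in\mathcal B_{1/2}$, the solution of (1) is unique and has the signs of $b^*$.*

Thus, unless P = NP, every polynomial-time rule that is safe for $\mathcal W_{\delta_0}$ sometimes keeps a feature that is unused throughout $\mathcal B_{1/2}$. In particular, neither $\delta^*$ nor its analogue for $\mathcal W_\delta$ can be approximated within a factor below $1/(2\delta_0)$. No constant factor is achievable.

The proof is in Appendices A.5 and A.6. It uses a chain of $O(L)$ samples that multiplies its input by a positive gain. Changing the weights by $\delta$ can change the gain by a factor $e^{\Omega(\delta L)}$, but cannot change its sign. A small shift can therefore suppress negative inputs, while even a large shift cannot turn them into positive outputs. We attach one chain to each accepting pattern of a constraint satisfaction instance.

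## 4. Examples

The first example compares our test with safe-DRFS.

**Proposition 4.1.** *For $0<\mu\le1/2$, let*

$$X=\begin{pmatrix}0&0&1\\0&0&-1\\1&0&1-2\mu\\0&-1&0\end{pmatrix},\qquad y=\begin{pmatrix}0\\0\\3\\-3\end{pmatrix},\qquad\lambda=2.$$

*Then $S=\{1,2\}$, $m=\mu$, $\delta^*=2/3$ and $\hat\delta=1/2$. Safe-DRFS keeps feature 3 whenever $\delta\ge m^2/4$.*

The second shows, with no complexity assumption, that Theorem 3.2 gives the right order for our test.

**Proposition 4.2.** *There are regular datasets with $m\to0$ and $\delta^*/\hat\delta=\Omega(\log(1/m))$.*

Both are verified in Appendix B.

## 5. Conclusions and Future Works

For weights in a box, we have determined the best polynomial-time approximation ratio for the lasso's stability radius up to a factor $O(\log\log(1/m))$, assuming P ≠ NP. We have not closed this last gap or optimized the constants.

Safety and hardness both hold for the normalized set $\mathcal W_\delta$. The approximation guarantee, however, is measured against the box. We do not know whether the same ratio is achievable when the total weight and $\lambda$ are both fixed exactly. The guarantee also concerns only the first change of signed support, and only the squared loss. Its extension to the logistic loss remains open.

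## Impact Statement

This work is theoretical. Its certificates concern reweightings of a given sample and say nothing about other forms of distribution shift.

## Appendix A. Proofs of the Main Results

### A.1 Auxiliary Lemmas

**Lemma A.1** (Grothendieck's inequality, with the constant of Krivine, 1979). *For a real matrix $(M_{ik})$ and vectors $y_k$ of norm at most 1,*

$$\sum_i\Bigl\|\sum_kM_{ik}y_k\Bigr\|\le1.8\max_{t_k=\pm1}\sum_i\Bigl|\sum_kM_{ik}t_k\Bigr|.$$

**Lemma A.2** (Chan, 2016). *Fix $k\ge3$ with $k+1$ a power of two. Consider lists of Boolean constraints, each on $k$ distinct variables and each with exactly $k+1$ satisfying patterns. For every $\varepsilon>0$, it is NP-hard to distinguish lists in which some assignment satisfies at least a fraction $1-\varepsilon$ from lists in which every assignment satisfies at most a fraction $(k+1)2^{-k}+\varepsilon$.*

This is Chan's main theorem for the Hadamard predicate. His instances are $k$-partite, so the variables of a constraint are distinct. Constraint weights can be removed by rounding and repetition.

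**Lemma A.3.** *Let $\|a\|,\|h\|\le2$ and $\Sigma=\sum_{i\in J}|a_ih_i|\ge16m$. Then some nonempty $V\subseteq J$ satisfies*

$$\sigma:=\sum_{i\in V}|a_ih_i|\ge\frac{\Sigma}{2N},\qquad\|a_V\|\,\|h_V\|\le\tfrac32\sigma.$$

*Proof.* Indices with $|h_i|\le m|a_i|$ contribute at most $4m\le\Sigma/4$. So do those with $|a_i|\le m|h_i|$. For the remaining indices, $|h_i/a_i|$ lies in $(m,1/m)$, which is covered by $N$ intervals of the form $[t,2t]$. Let $V$ correspond to the interval with the largest contribution. Then $\|a_V\|^2\le\sigma/t$ and $\|h_V\|^2\le2t\sigma$. ∎

### A.2 Proof of the Sparseness Conditions (Lemma 3.1)

Let $\beta^*=(b_0^*,b_S^*)$. A solution $\beta$ with the signs of $b^*$ must satisfy the stationarity equations $A^\top W(y-A\beta)=A^\top r$. Call their unique solution the *candidate*. With $e=y-A\beta$ and $p=\Delta e$, they give

$$\beta-\beta^*=(A^\top A)^{-1}A^\top p,\qquad e=r-Pp,\qquad We=r+(I-P)p. \tag{4}$$

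Hence $p=\Delta(I+P\Delta)^{-1}r$ and $f_z(\Delta)=z^\top p$. By (4), the number $g-f_z(\Delta)$ equals $\operatorname{sign}(b_j^*)\beta_j$ for $j\in S$, and $\lambda\mp2X_j^\top We$ for $j\notin S$.

If one of these numbers is negative, the candidate is not a solution with the signs of $b^*$. If all are positive, it satisfies the optimality conditions. All solutions share their fitted values, by strict convexity of the loss. The strict inequalities therefore force every solution to vanish outside $S$, and the rank of $A$ gives uniqueness. ∎

### A.3 Rounding the Relaxation

To allow for finite precision, let $\Psi^\varepsilon_\eta(z)\ge\Psi_\eta(z)$ denote the value of (3) under the weaker constraints $\|q_i\|^2\le\eta^2\|v_i\|^2+\varepsilon^2$.

**Lemma A.4.** *Let $(z,g)\in\mathcal Z$, $0<\eta\le1/2$ and $0\le\varepsilon\le g/(\sqrt n\|r\|)$. If $\eta\Psi^\varepsilon_\eta(z)\ge g$, then $\delta^*\le4000N\eta$.*

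*Proof.* Put $\delta=200N\eta$. If $\delta>1/20$, the claim follows from $\delta^*\le1$. Assume therefore that $\delta\le1/20$, so that $\eta\le1/4000$. By Lemma 3.1, it suffices to find a diagonal $\Delta$ with $\|\Delta\|\le\delta$ and $f_z(\Delta)>g$.

By homogeneity, assume $\|r\|=\|z\|=1$. Then $g\ge m$ and $\varepsilon\sqrt n\le g$. For a family of vectors $v=(v_i)$, write $\|v\|^2=\sum_i\|v_i\|^2$, and let $n\times n$ matrices act on the index $i$. The symbol $\circ$ denotes the entrywise product.

Take a maximizer for $\Psi^\varepsilon_\eta(z)$. Since $\|q_i\|\le\eta\|v_i\|+\varepsilon$, we can write $q_i=T_iv_i+\zeta_i$, where $T_i$ is a linear map with $\|T_i\|\le\eta$, and $\|\zeta\|\le g$. The $T_i$ and $\zeta$ stay fixed from now on. Also $g\le\eta\|v\|\le\eta(1+g)/(1-\eta)$, so $g\le1/2$.

**States.** A state is a set $R\subseteq[n]$ of undecided samples, together with a diagonal matrix $\Delta$ whose entries are zero on $R$ and $\pm\delta$ elsewhere. Let $T$ act on the $i$-th vector by $T_i$ if $i\in R$, and by the scalar $\Delta_{ii}$ otherwise. Define

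$$a=(I+P\Delta)^{-1}r,\qquad c=(I+P\Delta)^{-1}z,\qquad Q=(I+P\Delta)^{-1}P,$$

$$v=(I+PT)^{-1}(z\otimes u-P\zeta),\qquad\nu_i=\|v_i\|\,\mathbf 1_{i\in R},\qquad\Phi=\sum_i|a_i|\nu_i .$$

The matrix $Q=P-P\Delta P+\cdots$ is symmetric. Each of $a,c,Q,v$ has norm at most 2. We maintain the invariant

$$\eta\Phi\ge\max\{g,\ g-f_z(\Delta)\}. \tag{5}$$

It holds at $R=[n]$ and $\Delta=0$, where $\Phi=\Psi^\varepsilon_\eta(z)$. It implies $\Phi/50\ge80m$, which justifies both uses of Lemma A.3 below.

**One step.** Suppose that Lemma A.3 gives $V\subseteq R$ and $\sigma$ for the vector $a$ and some vector $h$. Let $E$ be diagonal, with $E_{ii}=\delta\operatorname{sign}(a_ih_i)$ on $V$ and zero elsewhere. Move to $\Delta'=\Delta+E$ and $R'=R\setminus V$, and mark the new quantities by primes.

The vector $\pi=Ea'$ is supported on $V$, and

$$a'=a-Q\pi,\qquad f_z(\Delta')-f_z(\Delta)=c^\top\pi. \tag{6}$$

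The first identity follows from $(I+P\Delta)a'=r-P\pi$. For the second, substitute $z=c+P\Delta c$ and $P\Delta'a'=r-a'$ into $f_z(\Delta')=z^\top\Delta'a'$. This gives $c^\top\pi+c^\top\Delta r$, and the same computation with $E=0$ gives $f_z(\Delta)=c^\top\Delta r$.

From $\pi=Ea-EQ\pi$ we obtain $\|\pi\|\le2\delta\|a_V\|$ and $\|\pi-Ea\|\le4\delta^2\|a_V\|$. Therefore

$$h^\top\pi\ge\delta\sigma-6\delta^2\sigma\ge0.7\,\delta\sigma,\qquad\|h_V\|\,\|\pi\|\le3\delta\sigma. \tag{7}$$

**Case 1: $\sum_{i\in R}|a_ic_i|\ge\Phi/50$.** Take a step with $h=c$ and $J=R$. Then $\sigma\ge\Phi/(100N)$. By (6) and (7), $f_z$ increases by at least $1.4\,\eta\Phi$. By (5), $f_z(\Delta')>g$, and we are done.

**Case 2: $\sum_{i\in R}|a_ic_i|<\Phi/50$.** Put $\tilde q_i=T_iv_i$ on $R$ and $\tilde q_i=0$ elsewhere. Then $\|\tilde q_i\|\le\eta\nu_i$ and

$$v=c\otimes u-Q\zeta-Q\tilde q.$$

Since $\sum_i|a_i|\,\|(Q\zeta)_i\|\le4g\le\Phi/1000$, it follows that

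$$\sum_{i\in R}|a_i|\,\|(Q\tilde q)_i\|\ge0.9\,\Phi.$$

Apply Lemma A.1 to $M_{ik}=|a_i|Q_{ik}\eta\nu_k$ for $i\in R$. It gives signs $t$ such that

$$h=\eta Q(t\circ\nu)\qquad\text{satisfies}\qquad\sum_{i\in R}|a_ih_i|\ge\Phi/2.$$

Note that $\|h\|\le4\eta\le2$. Let $J=\{i\in R:|h_i|\ge\nu_i/8+6|c_i|\}$. The indices of $R\setminus J$ contribute at most $\Phi/8+6\Phi/50\le\Phi/4$ to the last sum, so $J$ contributes at least $\Phi/4$. Take a step with this $h$ and $J$. Then $\sigma\ge\Phi/(8N)$, and

$$\eta\Phi\le0.04\,\delta\sigma,\qquad\|\nu_V\|\le8\|h_V\|,\qquad\|c_V\|\le\|h_V\|/6. \tag{8}$$

By (5)–(8), the new slack satisfies

$$g-f_z(\Delta')\le\eta\Phi+\|c_V\|\,\|\pi\|\le0.54\,\delta\sigma. \tag{9}$$

It remains to bound $\Phi'$ from below. The operator $T'-T$ is supported on $V$ and has norm at most $2\delta$. Since

$$v'-v=-(I+PT')^{-1}P(T'-T)v,$$

we have $\|v'-v\|\le\|\nu_V\|$. Let $\bar\nu=\min(\nu,\nu')$ entrywise. Then

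$$\|\nu-\bar\nu\|\le\|\nu_V\|+\|v'-v\|\le16\|h_V\|.$$

Using $a'=a-Q\pi$, the symmetry of $Q$, (7) and (8), we get

$$\begin{aligned}
\eta\Phi'&\ge\eta\sum_i\bar\nu_i\bigl(|(Q\pi)_i|-|a_i|\bigr)\\
&\ge\eta\,(t\circ\bar\nu)^\top Q\pi-\eta\Phi\\
&\ge h^\top\pi-2\eta\,\|\nu-\bar\nu\|\,\|\pi\|-\eta\Phi\\
&\ge(0.7-96\eta-0.04)\,\delta\sigma\ \ge\ 0.6\,\delta\sigma .
\end{aligned}$$

This exceeds the bound in (9). By (8), it also exceeds $\eta\Phi\ge g$. Thus (5) holds in the new state.

**Termination.** Case 2 strictly shrinks $R$ and preserves (5). The invariant cannot hold when $R$ is empty, because then $\Phi=0$. Hence Case 1 eventually occurs. ∎

### A.4 Proof of the Upper Bound (Theorem 3.2)

**Safety.** Let $\|\Delta\|\le\eta$ and $c=(I+P\Delta)^{-1}z$. The vectors $v_i=c_iu$ and $q_i=\Delta_{ii}c_iu$ are feasible in (3). Since $f_z(\Delta)=c^\top\Delta r$,

$$|f_z(\Delta)|\le\eta\Psi_\eta(z). \tag{10}$$

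Lemma 3.1 now gives $\hat\delta\le\delta^*$.

**Ratio.** If $\hat\delta=1/2$, there is nothing to prove. Otherwise the test fails at every $\eta\in(\hat\delta,1/2]$. Apply Lemma A.4 with $\varepsilon=0$ and let $\eta\downarrow\hat\delta$.

**Running time.** The unweighted lasso is a convex quadratic program. So $r$, $P$ and $\mathcal Z$ are rational and computable in polynomial time, and $\log(1/m)$ is polynomial in the input length.

For each pair, choose a positive rational $\varepsilon\le g/(\sqrt n\|r\|)$ of polynomial length. The Gram matrices feasible for $\Psi^\varepsilon_\eta$ are bounded, since $\|q\|\le\|z\|+2\varepsilon\sqrt n$. Within the hyperplane $\|u\|^2=1$, they contain a ball of radius $2^{-\mathrm{poly}}$ around $\operatorname{diag}(1,\varepsilon^2/2,\dots,\varepsilon^2/2)$. The ellipsoid method therefore finds, in polynomial time, a rational $U$ with

$$\Psi^\varepsilon_\eta(z)\le U\le\Psi^\varepsilon_\eta(z)+g.$$

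Try $\eta=1/2,1/4,\dots$, and output the first value $\tilde\delta$ at which $\eta U<g$ for all pairs. It is safe by (10).

A failure at $\eta$ implies $2\eta\Psi^\varepsilon_\eta(z)\ge g$ for some pair. Since $\Psi^\varepsilon_\eta$ is nondecreasing in $\eta$, Lemma A.4 applied at $2\eta$ gives $\delta^*\le8000N\eta$. (For $\eta=1/2$ this bound is trivial.) Hence $\delta^*\le16000N\tilde\delta$. As $\delta^*\ge m/2$, there are $O(\log(1/m))$ rounds. ∎

### A.5 Two Constructions

The first construction turns a least-squares problem into an instance of (1), including the intercept and the penalty.

Let $B$ be a rational matrix with $n_0$ rows, full column rank, and all row sums equal to 1. Let $y^0,x\in\mathbb Q^{n_0}$. Write $e(w)$ for the residual of the weighted least-squares fit of $y^0$ on $B$, and put

$$H(w)=x^\top We(w).$$

**Lemma A.5.** *Given a rational $\tau>H(\mathbf 1)$, one can construct in polynomial time a regular dataset with $n_0+2$ samples and $S=[d-1]$ that has the following properties. Here $H$ ignores the last two weights.*

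1. *Feature $d$ has a pair $(z,g)$ with $f_z(\Delta)=H(w)-H(\mathbf 1)$ and $g=\tau-H(\mathbf 1)$.*
2. *The margin satisfies $m\ge\min\bigl\{1/2,\ g/(\|x\|\sqrt{\|y^0\|^2+2})\bigr\}$.*
3. *Let $w\in\mathcal B_{1/2}$. If $H(w)<\tau$, the solution is unique and has the signs of $b^*$. If $H(w)>\tau$, every solution has $b_d\neq0$.*

*Proof.* Let $P$ be the orthogonal projection onto $\mathcal U=\operatorname{range}(B)\oplus\mathbb R^2$. Put

$$r=(e(\mathbf 1),1,-1),\qquad z=(I-P)(x,0,0),\qquad u_0=(0,\dots,0,1,0).$$

Then $u_0\in\mathcal U$ and $u_0^\top r=1$. The row sums give $\mathbf 1\in\mathcal U\cap r^\perp$. Extend $\mathbf 1$ to a rational basis $\mathbf 1,u_2,\dots,u_{d-1}$ of this subspace, and put $u_1=0$. With $g=\tau-H(\mathbf 1)$ and parameters $\lambda>g$ and $K>0$, set

$$X_j=\tfrac\lambda2u_0+u_j\ \ (j<d),\qquad X_d=\tfrac12\bigl(z+(\lambda-g-z^\top r)u_0\bigr),\qquad y=r+K\sum_{j<d}X_j .$$

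The vectors $\mathbf 1,X_1,\dots,X_{d-1}$ form a basis of $\mathcal U$. We have $2X_j^\top r=\lambda$ for $j<d$, and $2X_d^\top r=\lambda-g$. So $b^*=(K,\dots,K,0)$ with $b_0^*=0$ is the unweighted solution, and the dataset is regular.

Its pairs are $(z,g)$, $(-z,2\lambda-g)$, and pairs $(z_j,K)$ with $z_j$ independent of $K$. Choose $\lambda$, and then $K$, so large that every pair $(z',g')$ other than the first has $g'>2\|z'\|\|r\|$. Polynomially many bits suffice. By (2), these pairs satisfy their strict inequalities throughout $\mathcal B_{1/2}$.

The matrix $P$ is block diagonal, and the derivation of (4) applies to the least-squares problem in its first block. This gives item 1. Item 2 follows from $\|z\|\le\|x\|$ and $\|r\|^2\le\|y^0\|^2+2$.

If $H(w)<\tau$, Lemma 3.1 applies. If $H(w)>\tau$, the candidate is optimal subject to $b_d=0$, but violates the optimality condition for feature $d$. Hence no point with $b_d=0$ is optimal. ∎

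The second construction is a *chain* of length $L\ge1$ with input $t$. It has coefficients $\beta_0,\dots,\beta_L$ and $2L+2$ samples, whose weighted loss is

$$\alpha_0(\beta_0-t)^2+\sum_{l=1}^L\alpha_l(2\beta_l-\beta_{l-1})^2+\sum_{l=0}^L\omega_l\beta_l^2 .$$

We call the samples with weights $\omega_l$ the *anchors*.

**Lemma A.6.** *Let all weights lie in $[1/2,3/2]$. The minimum loss is $Zt^2$, and the minimizer satisfies $\omega_L\beta_L=Gt$, where $Z$ and $G$ depend only on the weights and*

$$0\le Z\le3/2,\qquad5^{-L}/14\le G\le1.$$

*Write $G(\omega)$ for the gain $G$ when all $\alpha_l=1$ and all $\omega_l=\omega$. For $1/2\le\omega\le1$ and $\omega\le\omega'\le3/2$,*

$$G(\omega)\ge\frac13\Bigl(1+\frac{\omega'-\omega}6\Bigr)^LG(\omega').$$

*Proof.* Eliminate $\beta_L,\dots,\beta_0$ in turn. With

$$Y_L=\omega_L,\qquad Y_{l-1}=\omega_{l-1}+\frac{\alpha_lY_l}{4\alpha_l+Y_l},$$

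this gives

$$Z=\frac{\alpha_0Y_0}{\alpha_0+Y_0},\qquad G=\omega_L\,\frac{\alpha_0}{\alpha_0+Y_0}\prod_{l=1}^L\frac{2\alpha_l}{4\alpha_l+Y_l}.$$

We have $0<Y_l\le3$. So $Z\le\alpha_0$, the first fraction in $G$ lies in $[1/7,1]$, and each factor of the product lies in $[1/5,1/2]$.

For uniform weights, induction gives $Y_l(\omega)\le2$ and $Y_l(\omega')\ge Y_l(\omega)+\omega'-\omega$. In the ratio $G(\omega)/G(\omega')$, each factor of the product therefore contributes at least $1+(\omega'-\omega)/6$. The first fraction contributes at least 1, and $\omega/\omega'\ge1/3$. ∎

### A.6 Proof of the Lower Bound (Theorem 3.3)

**Parameters.** Let $L=\lfloor\log_6(1/\mu)\rfloor$, which we take to be large. Choose $k$ with $L^3\le k<2L^3$ and $k+1$ a power of two. Put

$$\delta_0=12\lceil\ln L\rceil/L\le1/2,\qquad\kappa=\delta_0/4.$$

By Lemma A.2, given $M$ constraints, it is NP-hard to decide whether some assignment satisfies at least $M/2$ of them, or every assignment satisfies at most $2(k+1)2^{-k}M$. We may assume that every variable occurs in some constraint.

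A *gate* $\gamma$ is a constraint together with one of its satisfying patterns. It has distinct variables $j_1,\dots,j_k$ and signs $s_1,\dots,s_k\in\{\pm1\}$. There are $\Gamma=(k+1)M$ gates. An assignment matches the pattern of exactly one gate for each constraint that it satisfies, and of no other gate. Let $n_j$ be the number of gates containing variable $j$.

**The dataset.** We build a least-squares problem with coefficients $\xi_j$, one for each variable, a reference coefficient $\xi_0$, and the coefficients of the chains. It has three kinds of samples.

1. For each variable $j$, there are $2n_j$ samples with prediction $\xi_j$. Half have response $+1$ and half have response $-1$.
2. There are $(L+1)\Gamma$ *reference samples* with prediction $\xi_0$ and response 0.
3. Each gate has its own chain of length $L$, with input
$$t_\gamma=\kappa\Bigl(\frac1k\sum_{i=1}^ks_i(\xi_{j_i}-\xi_0)-\frac{\delta_0}2\Bigr).$$

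Thus the first sample of a chain has prediction $\beta_0-\frac\kappa k\sum_is_i(\xi_{j_i}-\xi_0)$ and response $-\kappa\delta_0/2$. Every row of the design sums to 1. The design has full column rank, because every coefficient is by itself the prediction of some sample.

Let $x$ equal $-1$ on the last anchor of each chain and 0 elsewhere. By Lemma A.6, for $w\in\mathcal B_{1/2}$,

$$H(w)=\sum_\gamma G_\gamma t_\gamma,$$

where $t_\gamma$ is evaluated at the fitted coefficients. Put $\tau=\kappa\delta_0M5^{-L}/250$.

**The fitted inputs.** Fix $w\in\mathcal B_{1/2}$. Let $\bar\xi_j$ be the weighted mean response of the samples of variable $j$, and let $W_j$ be their total weight. Define $\bar\xi_0=0$ and $W_0$ likewise from the reference samples. Then

$$|\bar\xi_j|\le1/2,\qquad W_j\ge n_j,\qquad W_0\ge\Gamma.$$

After the chains are eliminated, $\xi$ minimizes $\sum_jW_j(\xi_j-\bar\xi_j)^2+\sum_\gamma Z_\gamma t_\gamma^2$, where $j=0$ is included. Hence

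$$W_j(\xi_j-\bar\xi_j)=-\sum_\gamma Z_\gamma t_\gamma\,\frac{\partial t_\gamma}{\partial\xi_j}.$$

Let $D=\max_j|\xi_j-\bar\xi_j|$. Each derivative has absolute value at most $\kappa$, at most $W_j$ of them are nonzero, and $|t_\gamma|\le\kappa(1+2D)$. So $D\le\frac32\kappa^2(1+2D)$, which gives $D\le2\kappa^2\le\delta_0/8$. Writing $c_\gamma=\frac1k\sum_is_i\bar\xi_{j_i}$, we conclude that

$$c_\gamma-\tfrac34\delta_0\ \le\ t_\gamma/\kappa\ \le\ c_\gamma-\tfrac14\delta_0. \tag{11}$$

**The margin.** At $w=\mathbf 1$, every $c_\gamma$ is zero. So $H(\mathbf 1)<0<\tau$, and Lemma A.5 applies. We have $\|x\|^2=\Gamma$ and $\|y^0\|^2+2\le(2k+3)\Gamma$. For large $L$, the resulting dataset has

$$m\ge\frac{\tau}{\Gamma\sqrt{2k+3}}=\frac{\delta_0^2\,5^{-L}}{1000(k+1)\sqrt{2k+3}}\ge6^{-L}\ge\mu.$$

For fixed $\mu$, the construction takes polynomial time.

**Completeness.** Suppose that an assignment $\phi$, with values $\pm1$, satisfies at least $M/2$ constraints. Choose the weights as follows.

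- A sample of variable $j$ with response $\pm1$ has weight $1\pm\delta_0\phi_j$.
- Anchors have weight $1-\delta_0$ in the gates matched by $\phi$, and $1+\delta_0$ in all other gates.
- All remaining samples, apart from the reference samples, have weight 1.
- The reference samples share the weight that makes the total equal to $n$.

There are as many reference samples as anchors, so $w\in\mathcal W_{\delta_0}$.

Now $\bar\xi_j=\delta_0\phi_j$. By (11), matched gates have $t_\gamma\ge\kappa\delta_0/4$, and all gates have $t_\gamma\ge-2\kappa\delta_0$. By Lemma A.6, for large $L$,

$$\frac{G(1-\delta_0)}{G(1+\delta_0)}\ge\frac13\Bigl(1+\frac{\delta_0}3\Bigr)^L=L^{4+o(1)}\ge32(k+1).$$

Therefore

$$\begin{aligned}
H(w)&\ge\kappa\delta_0M\Bigl(\tfrac18G(1-\delta_0)-2(k+1)G(1+\delta_0)\Bigr)\\
&\ge\frac{\kappa\delta_0M}{16}\,G(1-\delta_0)\ \ge\ \frac{\kappa\delta_0M5^{-L}}{224}\ >\ \tau.
\end{aligned}$$

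By Lemma A.5, this is the case *Needed*.

**Soundness.** Suppose that every assignment satisfies at most $2(k+1)2^{-k}M$ constraints, and fix $w\in\mathcal B_{1/2}$. Call a gate *positive* if $t_\gamma>0$. By (11), a positive gate has $c_\gamma>\delta_0/4$ and $t_\gamma\le\kappa$.

Draw independent signs $\phi_j$ with means $\delta_0\bar\xi_j/2$. Since $\ln(1+\theta)\ge\theta-\theta^2$ for $|\theta|\le1/2$, a positive gate is matched with probability

$$2^{-k}\prod_{i=1}^k\Bigl(1+\frac{\delta_0}2s_i\bar\xi_{j_i}\Bigr)\ge2^{-k}\exp\Bigl(\frac{k\delta_0c_\gamma}2-\frac{k\delta_0^2}{16}\Bigr)\ge2^{-k}e^{k\delta_0^2/16}.$$

The expected number of matched gates is at most $2(k+1)2^{-k}M$. So at most $2(k+1)Me^{-k\delta_0^2/16}$ gates are positive. Since $0<G_\gamma\le1$ and $k\delta_0^2/16\ge9L\ln^2L$, for large $L$ we obtain

$$H(w)\le2\kappa(k+1)Me^{-9L\ln^2L}<\tau.$$

By Lemma A.5, this is the case *Stable*. ∎

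## Appendix B. Details of the Examples

### B.1 Proof of Proposition 4.1

For $w_3,w_4>1/3$, take $b=(3-1/w_3,\ 3-1/w_4,\ 0)$ and $b_0=0$. The weighted residual is $We=(0,0,1,-1)$, so

$$\mathbf 1^\top We=0,\qquad2X^\top We=(2,\ 2,\ 2-4\mu).$$

Thus $b$ is the unique solution. For $w_3<1/3$, the candidate has the wrong sign. Hence $\delta^*=2/3$.

Here $r=(0,0,1,-1)$. Feature 3 has the pairs $z=\pm(2,-2,0,0)$, with $g=4\mu$ and $g=4-4\mu$. The active features have $g=2$, with $z=(\frac12,\frac12,-1,0)$ and $z=(-\frac12,-\frac12,0,1)$. This gives $m=\mu$.

Rows 3 and 4 of $P$ are rows of the identity. At $\eta=1/2$, the constraints in (3) therefore give $\|v_i\|\le2|z_i|$ for $i=3,4$. Hence $\eta\Psi_\eta(z)\le|z_3|+|z_4|<g$ for every pair, and $\hat\delta=1/2$.

For the squared loss, safe-DRFS (Hanada et al., 2026, Theorem 3.2) discards feature $j$ when

$$2|X_j^\top r|+\sqrt{\frac4{1-\delta}\cdot\max_{w\in\mathcal W_\delta}\sum_iw_i^2X_{ij}^2\cdot\max_{w\in\mathcal W_\delta}\Bigl(\sum_iw_i\rho_i+\lambda\|b^*\|_1\Bigr)}<\lambda,$$

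where

$$\rho_i=r_i^2+\max_\pm\Bigl\{\frac{r_i^2}{(1\pm\delta)^2}-\frac{2y_ir_i}{1\pm\delta}\Bigr\}.$$

In our example, $\rho_1=\rho_2=0$, $\rho_3=\rho_4\ge-4/(1+\delta)$, and $\lambda\|b^*\|_1=8$. Evaluating both maxima at $w=\mathbf 1$ shows that, for $j=3$, the left side is at least $2-4\mu+8\sqrt\delta$. This is at least $\lambda$ when $\delta\ge\mu^2/4$. ∎

### B.2 Proof of Proposition 4.2

Take a single chain of large length $L$ with constant input $t=-1$. Let $x$ equal $-1$ on its last anchor and 0 elsewhere. Then $H(w)=-G<0$ throughout $\mathcal B_{1/2}$. Lemma A.5 with $\tau=0$ gives a dataset with

$$\delta^*\ge1/2,\qquad g=G(1),\qquad m\ge\frac{5^{-L}}{14\sqrt3}.$$

Give all anchors weight $1-12/L$ and all other samples weight 1. By Lemma A.6, the gain is at least $\frac13(1+2/L)^LG(1)\ge2G(1)$, so $|f_z(\Delta)|\ge g$. By (10), the test fails at every $\eta\ge12/L$. Therefore

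$$\delta^*/\hat\delta\ge L/24=\Omega(\log(1/m)).$$

By Theorem 3.2, this also forces $m\to0$ as $L\to\infty$. ∎
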